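# A SHORT PROOF OF FINITE-RESOLUTION EXACTNESS IN ROBUST ROTATION AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum-consensus rotation averaging asks how many measured relative rotations a single set of orientations can fit to a given tolerance. Anonymous (2027) encloses this number between the optima of two integer Markov random fields and proves that, outside finitely many tolerances, the optima coincide after finitely many subdivisions. We give a shorter proof of the whole theorem, with the same constants. One inequality for nested boxes, in which a point counts as a box, yields both bounds and the monotonicity of the upper one. One formula in the sorted residuals yields every property of the optimal count as a function of the tolerance. The theorem's last clause, that the search is exponential in the worst case, was originally supported by an appeal to NP-hardness. We prove it with an explicit instance.

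## 1 INTRODUCTION

Subdivision methods usually reach an optimum only in the limit. With an integer objective they can do better, since two integer bounds that converge to each other must eventually be equal. The main result of *Globally Optimal Robust Rotation Averaging* (Anonymous, 2027, Theorem 4), which we call the source paper, shows that this happens for maximum consensus over $\mathrm{SO}(3)^N$ and says at which resolution.

The original proof passes through two lemmas and an intermediate theorem. It bounds the differential of the quaternion parameterisation, attains a maximum by semicontinuity, and extracts subsequences to obtain right-continuity. It then analyses a lexicographic tie-break and compares parent and child cells in a separate computation.

Most of this work disappears under two changes of viewpoint. First, *a configuration is a box of size zero*, so comparing a cell with one of its points and comparing it with one of its children are the same estimate. Second, *the $k$-th smallest residual is continuous even though the count is not*, so the extreme value theorem is the only compactness argument needed. This note has two contributions:

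1. A self-contained proof of finite-resolution exactness from a single lemma (Lemma 1 and Theorem 2). It also gives the consensus bracket, Theorem 3 of the source paper.
2. A direct, unconditional proof of the theorem's worst-case clause (Proposition 3).

No result of the source paper is assumed.

## 2 RELATED WORK

**Consensus bounds by subdivision.** The formulation and the theorem are due to Anonymous (2027), whose proof is the only earlier one we know. We retain its central idea, which is to compare the two bounds with the optimal counts at a slightly smaller and a slightly larger tolerance. Bounding a count by its value at a cell centre and by an inflated threshold is older; see, for example, Campbell et al. (2017).

**The exponential map.** Hartley & Kahl (2009) base rotation search on the fact that angle-axis coordinates do not expand distances. The same holds for every bi-invariant Riemannian metric; see Sharon & Wendland (2026, Theorem 3.4). We prove it with the interpolating path of Duhamel's formula, which Larotonda (2018) uses for this purpose on general Lie groups. Neither the fact nor the path is new.

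**Nested enclosures and sorted residuals.** Lemma 1 is an instance of inclusion isotonicity in interval analysis (Moore, 1966), known for mean value forms from Caprani & Madsen (1980). Breuel (2003) applies interval methods to geometric matching. Minimising a residual of prescribed rank is the idea behind least median of squares (Rousseeuw, 1984) and partial Hausdorff matching (Mount et al., 1999). Our contribution is to show that these two standard devices suffice for the theorem.

**Large search trees.** Jeroslow (1974) gave elementary instances on which a weak bound prevents all early pruning, and frustrated cycles are a familiar cause of weak bounds in Markov random fields (Sontag et al., 2012). Proposition 3 follows this pattern, using the bound of Mantel (1907) on triangle-free graphs.

## 3 MAXIMUM CONSENSUS ON NESTED BOXES

### 3.1 Problem: How Many Edges Can Be Fitted?

A graph has $N$ nodes and $M$ edges, with a measurement $\tilde R_{ij}\in\mathrm{SO}(3)$ on each edge $(i,j)$. Let $d(A,B)\in[0,\pi]$ be the rotation angle of $A^\top B$. For $p\in\mathbb R^3$ put $R(p)=\exp([p]_\times)$, where $[p]_\times z=p\times z$.

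A point $x\in(\mathbb R^3)^N$ represents the orientations $R_i=R(x_i)$. Its residuals, and its count at any real tolerance $\tau$, are

$$
r_{ij}(x)=d(\tilde R_{ij},R_jR_i^\top)=d(\tilde R_{ij}R_i,R_j),
\qquad
C_\tau(x)=\#\{e:r_e(x)\le\tau\}. \tag{1}
$$

We fix a working tolerance $\varepsilon\ge0$.

### 3.2 Boxes and the Closing Bracket

**Cells and boxes.** A *cell* is a closed axis-parallel cube $a\subset\mathbb R^3$ of half-side $h\ge0$. Its *radius* is $\rho_a=\sqrt3\,h$. A *box* is a product $b=b_1\times\dots\times b_N$ of cells. We write $c(b)$ for its centre and $s_{ij}(b)=\rho_{b_i}+\rho_{b_j}$ for its *slack* on the edge $(i,j)$. Each box has three scores:

$$
v(b)=C_\varepsilon(c(b)),\qquad
u(b)=\#\{e:r_e(c(b))\le\varepsilon+s_e(b)\},\qquad
W(b)=(M+1)u(b)+v(b). \tag{2}
$$

These are the potentials of the source paper, summed over the edges. Clearly $v\le u$. A single point is a box with zero slack.

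The following lemma contains all the geometry. Proofs are collected in Appendix A.

**Lemma 1 (Nested boxes).** *If $b'\subseteq b$ are boxes, then for every edge $e$,*

$$
\big|r_e(c(b))-r_e(c(b'))\big|\le s_e(b)-s_e(b'). \tag{3}
$$

*In particular, $u(b')\le u(b)$.*

**Search regions.** Give each node $i$ a finite, non-empty set $\mathcal C_i$ of cells, and let $\rho$ be the largest radius that occurs. Cells may overlap and differ in size. The gauge $R_1=I$ is imposed by giving node 1 the single cell $\{0\}$.

A *labelling* is a box with $b_i\in\mathcal C_i$ for all $i$, and its *decode* is its centre. Let $K$ be the union of the labellings, a compact set, and let $\mathcal U\subseteq\mathrm{SO}(3)^N$ be the region it represents. With $b$ ranging over labellings, put

$$
V^*=\max_b v(b),\qquad U^*=\max_b u(b),\qquad g(\tau)=C^*_\tau(\mathcal U)=\max_{x\in K}C_\tau(x).
$$

One level of *subdivision* replaces every cell by its eight octants. This halves $\rho$ and changes neither $\mathcal U$ nor $g$. Octants may also be dropped, provided $\mathcal U$ stays the same.

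**Theorem 2 (Finite-resolution exactness; Anonymous, 2027).** *For every search region:*

*(a) The function $g$ is an integer-valued, non-decreasing, right-continuous step function with at most $M$ breakpoints.*

*(b) At every resolution,*

$$
g(\varepsilon-2\rho)\le V^*\le g(\varepsilon)\le U^*\le g(\varepsilon+2\rho), \tag{4}
$$

*and subdivision never increases $U^*$.*

*(c) Suppose that $g$ is constant on $[\varepsilon-\delta,\varepsilon+\delta]\cap[0,\infty)$ for some $\delta>0$. If $\rho\le\min\{\delta,\varepsilon\}/2$, then*

$$
V^*=g(\varepsilon)=U^*,
$$

*and every labelling that maximises $W$ decodes to a configuration of count $g(\varepsilon)$. For $\varepsilon>0$, such a $\delta$ exists exactly when $\varepsilon$ is not a breakpoint. Starting from radius $\rho_0$, the conclusion then holds from level $\lceil\log_2(2\rho_0/\min\{\delta,\varepsilon\})\rceil$ onwards.*

*(d) If $g$ jumps by $J$ at $\varepsilon$, then $U^*=g(\varepsilon)$ and $V^*\ge g(\varepsilon)-J$ from some finite level onwards.*

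The loss in (d) can occur at every level. Take one edge with measurement $I$, fix $R_1=I$, give node 2 the cell $[1,2]\times[0,1]^2$, and let $\varepsilon=1$. The residual is $\|x_2\|$, which is at most $1$ only at the corner $(1,0,0)$. That corner is never a cell centre, so $V^*=0$ while $g(1)=J=1$.

### 3.3 How Large Can the Search Be?

The last clause of the source theorem concerns the branch and bound that maximises $W$ at a fixed resolution. A search node assigns cells $b_i$ to a set $X$ of graph nodes and leaves the remaining set $F$ free. At the root, $X$ contains only the gauge node. Write $W_{ij}(a,a')\ge0$ for the contribution of edge $ij$ to $W$ when $i$ has cell $a$ and $j$ has cell $a'$, and write $i\sim j$ for adjacency. The source paper uses the bound

$$
B=\sum_{\substack{\text{edges }ij\\ i,j\in X}}W_{ij}(b_i,b_j)
+\sum_{i\in F}\max_{a\in\mathcal C_i}\Big[\sum_{\substack{j\in X\\ j\sim i}}W_{ij}(a,b_j)
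+\frac12\sum_{\substack{j\in F\\ j\sim i}}\max_{a'\in\mathcal C_j}W_{ij}(a,a')\Big]. \tag{5}
$$

A search node may be discarded if $B$ is at most the $W$-score of a known labelling, or if $\lfloor B/(M+1)\rfloor$ is at most the count of a known configuration in $\mathcal U$. Otherwise the search picks a free graph node, if one remains, and creates a child for each of its cells. With $L=\max_i|\mathcal C_i|$, the tree has at most $\sum_{k=0}^N L^k$ nodes. Exponential growth does occur.

**Proposition 3 (An exponential instance).** *Take the complete graph on $N=4n$ nodes, with every measurement equal to the same half-turn $H$. Fix $R_1=I$, let the cells of every other node cover $\mathrm{SO}(3)$, and suppose that $\varepsilon+2\rho<\pi/3$. For every branching order and every incumbent, the completed search has at least $2^{n-1}$ nodes.*

Theorem 2 and Proposition 3 together give all the conclusions of the source theorem. NP-hardness, which its statement mentions as context, is neither used nor proved here.

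## 4 COMPARISON OF THE PROOFS

Table 1 lists the arguments that have been replaced. The original proof, including the results it depends on, takes eighteen steps in Appendices A.1–A.4 of the source paper. Ours takes six, plus two for the worst-case clause.

| Needed fact | Source paper | This note |
|---|---|---|
| Coordinates do not expand distances | Quaternion double cover; radial and tangential parts of a differential | Product rule along one path |
| The optimum is attained, and $g$ is a right-continuous staircase | Semicontinuity; subsequences of maximisers and of edge sets | The formula (8) |
| Both bounds hold, and $U^*$ is monotone | Displacement lemma; bracket theorem; separate rounding and parent–child arguments | Lemma 1, applied to a point or a child |
| Every $W$-maximiser decodes optimally | No-carry property and tie-break analysis | The inequality (9) |
| The search can be exponential | Appeal to $\mathrm P\ne\mathrm{NP}$, which excludes only polynomial time | Explicit instance |

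Table 1: **Ingredients of the two proofs.** Both finish by placing $\varepsilon\pm2\rho$ on a plateau of $g$. Only the last row takes more space here, because it supplies an actual lower bound.

## 5 CONCLUSION

Finite-resolution exactness follows from an inequality for nested boxes and a formula for the optimal count. The formula also identifies the exceptional tolerances: they are the least attainable values of the $k$-th smallest residual, for $k=1,\dots,M$. As in the source paper, the theorem concerns a fixed region $\mathcal U$. It bounds the resolution needed for a certificate, while the search at that resolution can still be exponentially large.

## AI USE STATEMENT

This note, including its proofs, was written by a language model. The proofs have not been machine-checked.

## A PROOFS

**The metric.** A rotation $Q$ through $\theta$ about a unit axis $w$ satisfies $z\cdot Qz=\cos\theta+(1-\cos\theta)(w\cdot z)^2$ for unit $z$. It therefore turns every unit vector by at most $\theta$, with equality when $z\perp w$. Hence

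$$
d(A,B)=\max_{\|z\|=1}\angle(Az,Bz). \tag{6}
$$

This shows that $d$ is a metric, invariant under left and right multiplication.

### A.1 Proof of Lemma 1 (nested boxes)

*Idea.* When a cube shrinks inside another, its centre moves by no more than the radius it loses. A residual changes by no more than its two endpoints move.

*Step 1 (rotations move no faster than coordinates).* Let $p,q\in\mathbb R^3$ and $\|z\|=1$. The curve $\gamma(t)=R((1-t)p)\,R(tq)\,z$, for $0\le t\le1$, runs on the unit sphere from $R(p)z$ to $R(q)z$. By the product rule,

$$
\gamma'(t)=R((1-t)p)\,[q-p]_\times\,R(tq)\,z,
$$

so its length is at most $\|q-p\|$. The angle between its endpoints is at most its length, and (6) gives

$$
d(R(p),R(q))\le\|p-q\|. \tag{7}
$$

*Step 2 (the lost radius covers the move).* Let $x=c(b)$ and $x'=c(b')$. If the cubes $b_i'\subseteq b_i$ have half-sides $h'$ and $h$, their centres differ by at most $h-h'$ in each coordinate. Thus $\|x_i-x_i'\|\le\rho_{b_i}-\rho_{b_i'}$. The triangle inequality, left invariance and (7) now give

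$$
|r_{ij}(x)-r_{ij}(x')|\le d(R(x_i),R(x_i'))+d(R(x_j),R(x_j'))\le s_{ij}(b)-s_{ij}(b').
$$

This is (3). It shows that $r_e(x')\le\varepsilon+s_e(b')$ implies $r_e(x)\le\varepsilon+s_e(b)$, so $u(b')\le u(b)$. □

### A.2 Proof of Theorem 2 (finite-resolution exactness)

*Idea.* Sorting the residuals locates the jumps of $g$. Lemma 1 gives the chain (4), which collapses when no jump separates its ends.

*Step 1 (a formula for $g$).* For $1\le k\le M$, the $k$-th smallest residual is $r_{(k)}(x)=\min_{|S|=k}\max_{e\in S}r_e(x)$, where $S$ ranges over sets of edges. It is continuous, so it attains a minimum $t_k$ on $K$. Since $C_\tau(x)\ge k$ exactly when $r_{(k)}(x)\le\tau$, we have $g(\tau)\ge k$ exactly when $t_k\le\tau$. Therefore

$$
g(\tau)=\#\{k:t_k\le\tau\}. \tag{8}
$$

This proves (a). It also shows that $g$ is locally constant precisely away from its breakpoints $t_1,\dots,t_M$.

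*Step 2 (points and children).* Let $b$ be a labelling and $x\in b$. Lemma 1 with $b'=\{x\}$ gives $|r_e(c(b))-r_e(x)|\le s_e(b)\le2\rho$ for every edge. Hence

$$
C_{\varepsilon-2\rho}(x)\le v(b)=C_\varepsilon(c(b)),
\qquad
C_\varepsilon(x)\le u(b)\le C_{\varepsilon+2\rho}(c(b)).
$$

Maximising over all such pairs $(b,x)$ gives (4), because $x$ ranges over $K$ and $c(b)\in K$. Each labelling after a subdivision lies inside a labelling before it, so by the same lemma $U^*$ cannot increase. This proves (b).

*Step 3 (on a plateau).* Under the hypotheses of (c), both ends of (4) equal $m=g(\varepsilon)$, so $V^*=U^*=m$. Let $b$ maximise $W$ and let $b^\circ$ maximise $v$. Since $u(b^\circ)\ge v(b^\circ)=m$ and $u(b)\le m$,

$$
(M+2)m\le W(b^\circ)\le W(b)\le(M+1)m+v(b). \tag{9}
$$

Thus $m\le v(b)\le V^*=m$, and the decode of $b$ has count $m$. At level $\ell$ we have $\rho=2^{-\ell}\rho_0$, which gives the stated number of levels. This proves (c).

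*Step 4 (at a jump).* By (8), exactly $J$ of the $t_k$ equal $\varepsilon$. From some finite level onwards, no other $t_k$ lies within $2\rho$ of $\varepsilon$. Then $g(\varepsilon+2\rho)=g(\varepsilon)$ and $g(\varepsilon-2\rho)\ge g(\varepsilon)-J$, so (4) gives (d). □

### A.3 Proof of Proposition 3 (an exponential instance)

*Idea.* No labelling scores on all three sides of a triangle, but the bound (5) credits every edge between free nodes.

*Step 1 (the optimum is small).* Since $H^2=I$, the residual $r_{ij}=d(HR_i,R_j)$ is symmetric in $i$ and $j$. For any configuration and distinct $i,j,k$,

$$
\pi=d(HR_i,R_i)\le d(HR_i,R_j)+d(R_j,HR_k)+d(HR_k,R_i)=r_{ij}+r_{jk}+r_{ki}.
$$

As $\varepsilon+2\rho<\pi/3$, the edges counted by $u(b)$ form a triangle-free graph for each labelling $b$. We recall the usual proof of Mantel's bound. If this graph has maximum degree $\Delta$, the neighbours of a node of that degree span no edge. Every edge therefore meets one of the other $N-\Delta$ nodes, and there are at most $\Delta(N-\Delta)\le N^2/4$ edges.

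Thus $g(\varepsilon)\le U^*\le4n^2$, and every $W$-score is at most $(M+1)4n^2+M$. Either discarding rule consequently requires $B<(M+1)(4n^2+1)$.

*Step 2 (the bound stays large).* Let $i,j$ be distinct free nodes, let $a\in\mathcal C_i$, and pick $p\in a$. Some cell $a'\in\mathcal C_j$ contains a point $q$ with $R(q)=HR(p)$. This pair has residual zero, so (3) gives $W_{ij}(a,a')\ge M+1$. Keeping only the free–free terms of (5), we obtain

$$
B\ge(M+1)\binom{|F|}{2}.
$$

If $|X|<n$, then $|F|\ge3n+1$, and the integer $\binom{|F|}{2}$ exceeds $4n^2$. By Step 1, such a search node cannot be discarded. It has at least two children, because by (7) a single cell of radius below $\pi$ cannot cover $\mathrm{SO}(3)$. The root has $|X|=1$, so at least $2^{n-1}$ search nodes have $|X|=n$. □
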